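# Regularisation Lowers the Sample Exponent of Feature Learning: Brownian Kernel Neural Networks at $d^{(2k+1)/3}$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Follain and Bach proposed to improve feature learning in the Brownian kernel neural network (BKerNN) by penalising the trace norm of its particles, and left this penalty without analysis. We study it on Gaussian multi-index data in dimension $d$, when the response and its square are uncorrelated with all polynomials of degree below $k$. On such problems, kernel methods need $d^k$ samples and online stochastic gradient descent needs $d^{k-1}$. We prove that the unchanged BKerNN update, with hyperparameters that depend on neither $k$ nor the link function, moves the particles into the feature space in polynomial time from $d^{(2k+1)/3+\delta}$ samples, for any small $\delta>0$. It recovers the whole feature space for single-index models and hidden parities. With a kernel matched to $k$, the same update needs only $d^{\lceil k/2\rceil+\delta}$ samples, which meets the statistical query exponent for even $k$. Neither result uses loss smoothing or injected noise.

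## 1. Introduction

In a multi-index model, a response $Y$ depends on covariates $X\in\mathbb R^d$ only through a few linear features $P^\top X$. For Gaussian covariates, about $d$ samples determine these features, but known polynomial-time methods can need many more. A central parameter is the *information exponent* $k$, the smallest degree of a polynomial correlated with $Y$.

Follain and Bach (2024) introduced BKerNN, which alternates an exact kernel ridge regression with a proximal gradient step on the particles that define the kernel. Their experiments indicate that a trace norm on the particles, called the *feature penalty*, helps to find the features. Their theory does not cover this penalty, feature recovery, or the output of the algorithm.

We give a guarantee covering all three, with sample exponent $(2k+1)/3$. This is below $k$ for every $k\ge2$, and below $k-1$ for every $k\ge5$. To our knowledge, it is the first exponent below $k-1$ for polynomial-time gradient training in which nothing is tailored to $k$ and the loss is not smoothed.

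Two effects combine. First, the feature penalty lowers all singular values of the particle matrix at the same speed. A tiny collective preference for one direction therefore decides which direction survives, even though no single particle detects it. Second, the ridge regression cleans this collective signal. Informally, the signal has size $d^{-k}$, while sampling noise at polynomial degree $j$ has size about $d^{-j/2}/n$. The regression fits, and so removes from the residuals, the degrees with $d^j\lesssim n$. This leaves noise of size about $n^{-3/2}$.

**Kernel methods.** Rotation-invariant kernel regression needs $d^k$ samples to predict such targets (Ghorbani et al., 2021). Zhu et al. (2026) recover features from the gradient outer product of a kernel predictor, with slightly more samples than are needed to fit the first informative degrees. Our result applies far below that range.

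**Neural networks.** Online stochastic gradient descent needs $d^{k-1}$ samples up to logarithms (Ben Arous et al., 2021). Bietti et al. (2022) learn an unknown link by gradient flow from about $d^k$ samples. Reusing data can implicitly transform the labels and lower $k$ (Lee et al., 2024), but no transformation helps for binary labels.

**Methods at the computational threshold.** Statistical query and low-degree lower bounds give the exponent $k/2$ when label transformations do not help (Damian et al., 2024). For single-index models, gradient methods reach it through smoothing (Damian et al., 2023), weight perturbations (Chen et al., 2025), or averaged Langevin dynamics (Wei et al., 2026). These use an activation or gradient oracle matched to $k$. Pooling the gradients of many replicas goes back to Biroli et al. (2020). For multi-index models, Damian et al. (2025) reach the threshold with a spectral U-statistic, and the matrix behind our Theorem 3 is a relative of theirs.

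### 1.1 Plan of the Paper and Notations

Section 2 states the results. Section 3 reduces the optimisation to the spectrum of one matrix, which Section 4 analyses. Appendix A contains the remaining proofs.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator and Hilbert norms, $\sigma_i$ for the $i$-th largest singular value, and $\ell_i$ for the $i$-th largest eigenvalue. The positive part of a symmetric matrix $B$ is $B_+$. Norms and singular values of a $d\times m$ particle matrix $W$ are those of $W/\sqrt m$, and $UW^*:=UW^\top/m$. For a unit vector $v$, $\xi_v:=v^\top\xi$.

All limits are as $d\to\infty$, and $c,C$ are positive constants independent of $d$. We write $U\prec b$ if $(\mathbb E|U|^p)^{1/p}\le C_{p,\epsilon}d^\epsilon b$ for all $p\ge1$ and $\epsilon>0$. This relation is compatible with sums, products, conditional expectations and maxima of polynomially many terms. A quantity is *negligible* if it is $\prec d^{-A}$ for every $A$.

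## 2. Setting and Main Results

### 2.1 The Data

Fix $r\ge1$, $k\ge2$, and the law of a pair $(Z,Y)\in\mathbb R^r\times[-1,1]$ with $Z\sim\mathcal N(0,I_r)$. Let $P\in\mathbb R^{d\times r}$ have orthonormal columns, and put $P_\perp=I-PP^\top$. Set $X=PZ+P_\perp X'$, where $X'$ is an independent standard Gaussian vector. We observe $n$ independent copies $(x_i,y_i)$ of $(X,Y)$. Write $f(z)=\mathbb E[Y\mid Z=z]$ and $\Delta_{il}=x_i-x_l$.

We use two assumptions.

- **(A1)** $\mathbb E[Yp(Z)]=0$ for all polynomials $p$ of degree below $k$, and $p_k(w):=\mathbb E[Y(w^\top Z)^k]$ is not identically zero.
- **(A2)** $\operatorname{Cov}(Y^2,p(Z))=0$ for all polynomials $p$ of degree below $k$.

Assumption (A2) is automatic for labels in $\{-1,1\}$. It also holds whenever no transformation of the labels lowers $k$.

We call the model *symmetric* if there is a group of orthogonal matrices $O$, acting irreducibly on $\mathbb R^r$, such that each $(OZ,Y)$ has the law of $(Z,Y)$ or of $(Z,-Y)$. Every single-index model ($r=1$) is symmetric. So is the hidden parity $Y=\operatorname{sign}(Z_1\cdots Z_k)$.

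### 2.2 The Algorithm

A particle $w$ defines the Brownian kernel matrix
$$K^{(w)}_{il}=\tfrac12\big(|w^\top x_i|+|w^\top x_l|-|w^\top\Delta_{il}|\big).$$
For $W=(w_1,\dots,w_m)$, let $K=\frac1m\sum_jK^{(w_j)}$, and let $\Pi$ be the centring matrix. BKerNN with the feature penalty minimises
$$\frac\lambda2\,y^\top\Pi(\Pi K\Pi+n\lambda I)^{-1}\Pi y+\frac\lambda2\sum_i\sigma_i(W).$$
Define the residuals, the potential and the force by
$$e=\Big(I+\frac{\Pi K\Pi}{n\lambda}\Big)^{-1}\Pi y,\qquad V_e(w)=\frac{e^\top K^{(w)}e}{n^2},\qquad F(W)=\big(\nabla V_e(w_j)\big)_{j\le m},\tag{1}$$
with $\operatorname{sign}(0)=0$ and $\nabla V_e(0)=0$. Let $\mathcal T_\eta$ replace each singular value $\sigma$ by $(\sigma-\eta)_+$. The update in Algorithm 1 of Follain and Bach, with step size $\gamma=2m\eta/\lambda$, is
$$W\leftarrow\mathcal T_\eta\big(W+\eta\lambda^{-2}F(W)\big).\tag{2}$$

We start from independent particles $w_j\sim\mathcal N(0,\alpha^2I_d)$, keep the step size constant, and take
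$$\lambda=n^{C_0},\qquad m=\lambda^6,\qquad\eta=\alpha\lambda^{-3},\tag{3}$$
where $C_0$ is a sufficiently large absolute integer. The output $\widehat W$ is the first iterate of rank at most $r$.

### 2.3 Guarantees

**Theorem 1 (Feature Learning by BKerNN).** *Assume (A1) and (A2). Let $\delta\in(0,1)$,*
$$d^{(2k+1)/3+\delta}\le n\le d^k,\qquad\alpha=n\lambda\,d^{-1/2-\delta}.$$
*With probability tending to one, the algorithm stops within $2\lambda^3$ iterations, $\widehat W\ne0$, and*
$$\|P_\perp\widehat W\|\le d^{-\delta/2}\|\widehat W\|.$$
*If the model is symmetric, then moreover $\widehat W$ has rank exactly $r$, and every $w$ in its range satisfies $|P_\perp w|\le d^{-\delta/2}|w|$.*

The value of $\lambda$ in (3) is meant for selecting features. If the run continued, the iterates would reach zero. To predict, one lowers $\lambda$ once.

**Corollary 2 (Prediction).** *In Theorem 1, let $r=1$. Solve the kernel ridge regression at $\widehat W$ with $\lambda$ replaced by $(m\log n)^{-1}\sum_j|\widehat w_j|$. The excess squared risk of this predictor tends to zero in probability.*

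For the next result, let $g_0:\mathbb R\to[-1,1]$ have two bounded continuous derivatives. Suppose $g_0=\sum_{j\ge k}\gamma_jH_j$ in the orthonormal Hermite basis, with $\gamma_k\ne0$. With $\theta=w/|w|$, define the *matched kernel*
$$K^{(w)}_{il}=|w|\,g_0(\theta^\top x_i)\,g_0(\theta^\top x_l)\quad(i\ne l),\qquad K^{(w)}_{ii}=|w|.$$
It is positive semidefinite and positively $1$-homogeneous in $w$.

**Theorem 3 (Matched Kernel).** *Assume only (A1). Use the matched kernel, $\alpha=d^{-1/2}$, $\delta\in(0,1)$ and $d^{\lceil k/2\rceil+2\delta}\le n\le d^k$. Then all conclusions of Theorem 1 hold.*

In both runs, the alignment is due to the feature penalty.

**Proposition 4 (Basic Penalty).** *In either theorem, replace the feature penalty by the basic penalty $\frac\lambda{2m}\sum_j|w_j|$, keeping all other parameters. With probability tending to one, every particle of every iterate satisfies $|P^\top w_j|\le d^{-1/2}(\log d)|w_j|$.*

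## 3. Analysis of the Optimisation Procedure

Let $\xi\sim\mathcal N(0,I_d)$. For $a\in(0,1]$, let $e(a)$ be the residual (1) for the isotropic kernel matrix $K=a\alpha\,\mathbb E_\xi K^{(\xi)}$. Define
$$N(a)=\mathbb E_\xi\big[\nabla V_{e(a)}(\xi)\,\xi^\top\big]=\mathbb E_\xi\big[V_{e(a)}(\xi)(\xi\xi^\top-I)\big],\qquad\bar N=\lambda^{-3}\sum_aN(a),\tag{4}$$
where the sum runs over $a\in\lambda^{-3}\mathbb N\cap(2/\lambda,1]$. The second expression for $N(a)$ follows from Gaussian integration by parts and shows that it is symmetric.

**Lemma 5 (What Survives the Penalty).** *In the setting of Theorem 1 or 3, with probability tending to one, the algorithm stops within $2\lambda^3$ iterations and*
$$\Big\|\frac{\lambda^2}{\alpha}\widehat W-\big(\bar N-\ell_{r+1}(\bar N)I\big)_+\,\Xi\Big\|\le n^{-3}$$
*for some $\Xi$ with $\Xi\Xi^*=I$.*

**Proof.** Divide $W$ and $\eta$ by $\alpha$, so that $W_0=(\xi_1,\dots,\xi_m)$ and $\eta=\lambda^{-3}$. Index the iterates by time $t\in\eta\mathbb N$, and put $\varepsilon=\lambda^{-2}$. Call a quantity *small* if its norm is at most $n^C\lambda^{-c}$ with absolute $C,c>0$.

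We work on the event
$$\max_i|x_i|\le2\sqrt d,\qquad\min_j|\xi_j|\ge1,\qquad\|W_0W_0^*-I\|\le C\sqrt{d/m}.$$
The entries of $K^{(w)}$ are then $C\sqrt d$-Lipschitz in $w$. Since $|e|\le\sqrt n$, every column of $F(W)$ has norm at most $C\sqrt d$, for every $W$.

*Step 1: continuity of the force.* Put $\rho=n/\lambda$. We claim that, with probability tending to one, for all $a\in(0,1]$ and all $W$,
$$\|W/a-W_0\|_F\le\rho\quad\Longrightarrow\quad F(W)W_0^*-N(a)\text{ is small}.\tag{5}$$
By Chebyshev's inequality, the averages over $j$ of $K_{il}^{(\xi_j)}$ and of $\nabla K_{il}^{(\xi_j)}\xi_j^\top$ differ from their expectations by small amounts, for all $i,l$. The map $A\mapsto(I+A)^{-1}$ is $1$-Lipschitz on positive semidefinite matrices, and $\alpha\le n\lambda$. Hence $e-e(a)$ is small.

All but a fraction $\rho$ of the particles satisfy $|w_j/a-\xi_j|\le\sqrt\rho$. For the matched kernel, $\nabla K_{il}^{(w)}$ is $0$-homogeneous and $Cd$-Lipschitz on the sphere, which gives (5). For the Brownian kernel, the gradients at such a $w_j$ and at $\xi_j$ coincide, unless $\xi_j$ is within $\sqrt\rho$ of a hyperplane $x_i^\perp$ or $\Delta_{il}^\perp$. There are at most $n^2$ of these hyperplanes. By Markov's inequality, the exceptional fraction is at most $n^3\sqrt\rho$ with probability tending to one. This gives (5) again.

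*Step 2: the full-rank phase.* Let $t\le t_0:=1-2/\lambda$ and $a=1-t$. The maps $\mathcal T_\eta$ form a semigroup and, being proximal maps, are non-expansive in Frobenius norm. Therefore
$$\|W_t-\mathcal T_t(W_0)\|_F\le C\sqrt d\,\varepsilon.$$
Also $\|\mathcal T_t(W_0)-aW_0\|_F\le Cd/\sqrt m$. So (5) applies to $W_t$, and $S_t:=(W_tW_t^*)^{1/2}$ equals $a(I+\text{small})$.

Put $W'=W_t+\eta\varepsilon F(W_t)$. Both $W'W'^*$ and $(S_t+\eta\varepsilon N(a))^2$ have the form
$$S_t^2+2\eta\varepsilon a\,\big(N(a)+\text{small}\big).$$
The matrix square root is $(1/a)$-Lipschitz on matrices $\succeq a^2I/4$. Thresholding then subtracts $\eta I$, so
$$S_{t+\eta}=S_t-\eta I+\eta\varepsilon\big(N(a)+\text{small}\big).$$
Since $S_0=I+\varepsilon\cdot\text{small}$, summation gives
$$S_{t_0}=(2/\lambda)I+\varepsilon(\bar N+\text{small}).\tag{6}$$

*Step 3: the collapse.* By Weyl's inequality, each singular value decreases by $\eta(1+O(\sqrt d\,\varepsilon))$ per step until it reaches zero, where it stays. The stopping time $t_1$ thus satisfies
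$$t_1-t_0=\sigma_{r+1}(W_{t_0})+\varepsilon\cdot\text{small}\le3/\lambda.$$
Put $\Xi=S_{t_0}^{-1}W_{t_0}$. By non-expansiveness, $W_{t_1}$ is within $C\sqrt d\,\varepsilon/\lambda$ of
$$\mathcal T_{t_1-t_0}(W_{t_0})=\big(S_{t_0}-(t_1-t_0)I\big)_+\Xi.$$
Insert (6), and use that $B\mapsto B_+$ is non-expansive in Frobenius norm. For $C_0$ large, the resulting small error is at most $n^{-3}$. ∎

## 4. Statistical Analysis

For the Brownian kernel, the residuals sum to zero, and (4) becomes
$$N(a)=-\frac1{\sqrt{2\pi}\,n^2}\sum_{i\ne l}e_i(a)e_l(a)\frac{\Delta_{il}\Delta_{il}^\top}{|\Delta_{il}|}.\tag{7}$$

**Theorem 6 (Spike in the Residuals).** *Under the assumptions of Theorem 1, uniformly in $a\in[1/\lambda,1]$,*
$$N(a)=\beta I+\sqrt d\,(P\Lambda P^\top+E),\qquad\operatorname{tr}\Lambda\ge c\,d^{-k},\qquad\|E\|\prec a^{-1/2}d^{-k-\delta}.$$
*Here $\beta$ is a random scalar and $\Lambda$ is a deterministic symmetric matrix. If the model is symmetric, $\Lambda$ is a multiple of $I_r$.*

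This also gives an estimator without particles: one kernel ridge regression, followed by an eigendecomposition of (7) at $a=1$.

### 4.1 Reduction to Smooth Features

In high dimension, the rough part of the kernel acts as an extra ridge. This idea, and our later use of hypercontractivity, follow Ghorbani et al. (2021) and Mei et al. (2022).

Let $L=\log d$ and $\operatorname{cas}=\cos+\sin$. On pairs $(s,\xi)$, define
$$\nu=\mathbf 1_{0<s\le L^2}\,s^{-3/2}\mathrm ds\otimes\mathcal N(0,I_d),\qquad\omega=\sqrt{2s/d}\;\xi,\qquad\phi(x)=\operatorname{cas}(\omega^\top x)-1\in L^2(\nu).$$
We have $\mathbb E_\xi\cos(\omega^\top x)=\exp(-s|x|^2/d)$ and $\int_0^\infty(1-\exp(-sz))s^{-3/2}\mathrm ds=2\sqrt{\pi z}$. Hence, for unit vectors $v_1,\dots,v_j$ with $j\ge1$,
$$\|\phi(x)\|^2\le C|x|/\sqrt d,\qquad\|\partial_{v_1}\cdots\partial_{v_j}\phi(x)\|\le C_j(L/\sqrt d)^j.\tag{8}$$
Write $\phi_i=\phi(x_i)$, $\Gamma_{il}=\langle\phi_i,\phi_l\rangle$, and
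$$M(q,q')=\int qq'\,\xi\xi^\top\mathrm d\nu,\qquad M(q)=M(q,q).$$

Outside an event of negligible probability, $|\Delta_{il}|^2\ge d$ for all $i\ne l$. Put $c_d=\sqrt d/(2\sqrt2\,\pi)$. The same integrals then give, up to negligible errors,
$$\Pi\,\mathbb E_\xi K^{(\xi)}\,\Pi=c_d\,\Pi\Big(\Gamma+\frac2LI\Big)\Pi,$$
$$c_d\int\big(\cos(\omega^\top\Delta_{il})-1\big)(\xi\xi^\top-I)\,\mathrm d\nu=-\frac{\Delta_{il}\Delta_{il}^\top}{\sqrt{2\pi}\,|\Delta_{il}|}.$$
Set
$$\tau'=\frac{n\lambda}{a\alpha c_d},\qquad\tau=\tau'+\frac2L\asymp\frac{d^\delta}a,\qquad\mu=\frac\tau n.$$
For the rest of this section, $e$ denotes the residual vector of
$$\min_{c_0\in\mathbb R,\ g\in L^2(\nu)}\ \sum_i\big(y_i-c_0-\langle g,\phi_i\rangle\big)^2+\tau\|g\|^2,\tag{9}$$
and $h=\sum_ie_i\phi_i$. Up to negligible errors, $e(a)=(\tau'/\tau)e$, and so
$$N(a)=c_d(\tau'/\tau)^2\,n^{-2}\big(M(h)-\|h\|^2I\big).\tag{10}$$

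We will also use a truncation. Suppose $|q|\le R\min(1,|\omega|)$ with $R\prec d^C$. Since $\mathbb P(|\xi_v|>L)\le2\exp(-L^2/2)$, uniformly in unit vectors $v,v'$ and up to negligible errors,
$$\|\xi_vq\|\le L\|q\|,\qquad\|\xi_v\xi_{v'}q\|\le L^2\|q\|.\tag{11}$$
This applies to every combination of the $\phi_i$ whose coefficients are $\prec d^C$.

### 4.2 Leaving Out Observations

Let $\Sigma=\operatorname{Cov}\phi(X)$, $Q=\mu(\Sigma+\mu)^{-1}$ and $b=\mathbb E[Y\phi(X)]$. For $\mathcal I\subset[n]$, let $\bar\phi_{\mathcal I}$ and $\bar y_{\mathcal I}$ be the averages over $\mathcal I$, and put
$$\Sigma_{\mathcal I}=\sum_{i\in\mathcal I}(\phi_i-\bar\phi_{\mathcal I})^{\otimes2},\qquad Q_{\mathcal I}=\tau(\Sigma_{\mathcal I}+\tau)^{-1},$$
$$b_{\mathcal I}=\sum_{i\in\mathcal I}y_i(\phi_i-\bar\phi_{\mathcal I}),\qquad h_{\mathcal I}=Q_{\mathcal I}b_{\mathcal I},\qquad\psi_{\mathcal I}(x)=Q_{\mathcal I}(\phi(x)-\bar\phi_{\mathcal I}).$$
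The normal equations of (9) are $\sum_ie_i=0$ and $h=\tau g$. Thus $h=h_{[n]}$, and the predictor fitted on $\mathcal I$ is $\hat f_{\mathcal I}(x)=\bar y_{\mathcal I}+\tau^{-1}\langle b_{\mathcal I},\psi_{\mathcal I}(x)\rangle$.

Let $\mathcal J=[n]\setminus\mathcal I$. Subtracting the normal equations for $\mathcal I$ from those for $[n]$ gives
$$h=h_{\mathcal I}+\sum_{j\in\mathcal J}e_j\psi_{\mathcal I}(x_j),\qquad(e_j)_{j\in\mathcal J}=(I+G)^{-1}\big(y_j-\hat f_{\mathcal I}(x_j)\big)_{j\in\mathcal J},\tag{12}$$
where $G$ is the positive semidefinite matrix
$$G_{jj'}=|\mathcal I|^{-1}+\tau^{-1}\langle\phi_j-\bar\phi_{\mathcal I},\psi_{\mathcal I}(x_{j'})\rangle.$$

Next, suppose $\|\chi(Z)\|_{L^2}\le1$ and $\chi$ is orthogonal to polynomials of degree below $k$. Expanding in Hermite polynomials shows that, for smooth Hilbert-valued $H$,
$$\|\mathbb E[\chi(Z)H(Z)]\|\le C\max_{|\iota|=k}\|\partial^\iota H(Z)\|_{L^2}.\tag{13}$$
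In particular, (8) gives $\|b\|\prec d^{-k/2}$.

The next two lemmas are proved in Appendix A.

**Lemma 7 (Matrix Concentration).** *Let $U$ be a Hilbert–Schmidt operator depending on $n\le d^C$ independent observations. Let $D_i=U-U^{(i)}$, where $U^{(i)}$ does not depend on observation $i$, and let $\mathbb E_i$ integrate over that observation. Suppose that, for some $\mathsf v,R\ge d^{-C}$ and uniformly in $i$,*
$$\|D_i\|_{\rm HS}\prec d^C,\qquad\|D_i\|\prec R,\qquad\|\mathbb E_iD_iD_i^*\|+\|\mathbb E_iD_i^*D_i\|\prec\mathsf v.$$
*Then $\|U-\mathbb EU\|\prec\sqrt{n\mathsf v}+R$.*

**Lemma 8 (Stability).** *Let $|\mathcal I|\ge n-2$, and let $X$ be independent of the observations in $\mathcal I$. Then*
$$\|Q_{\mathcal I}-Q\|\prec\tau^{-1/2},\qquad\|\mathbb E_X\,\psi_{\mathcal I}(X)^{\otimes2}\|\prec\mu.$$
*For every unit vector $q$ determined by those observations, $\langle q,\psi_{\mathcal I}(X)\rangle\prec\sqrt\mu$.*

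### 4.3 Fluctuations

**Lemma 9 (Noise after the Regression).** $\|M(h)-\mathbb EM(h)\|\prec\sqrt{nd\tau}$.

**Proof.** Let $\mathcal I=[n]\setminus\{i\}$ and $\psi=\psi_{\mathcal I}(x_i)$. Lemma 7 and $n\le d^k$ give
$$\|h_{\mathcal I}\|\le\|b_{\mathcal I}\|\prec\sqrt n+n\|b\|\prec\sqrt n.$$
By (12) and Lemma 8, $|e_i|\prec1+\tau^{-1}\sqrt{n\mu}\prec1$. Again by (12),
$$D_i:=M(h)-M(h_{\mathcal I})=2e_iM(h_{\mathcal I},\psi)+e_i^2M(\psi).$$
Writing $Q_{\mathcal I}=I-\Sigma_{\mathcal I}(\Sigma_{\mathcal I}+\tau)^{-1}$ shows that (11) applies to both $h_{\mathcal I}$ and $\psi$. Thus $\|M(\psi)\|\prec1$.

The $(j,j')$ entry of $M(h_{\mathcal I},\psi)$ is $\langle\xi_j\xi_{j'}h_{\mathcal I},\psi\rangle$, where $\xi_j$ now denotes a coordinate. By Lemma 8 it is $\prec\sqrt{n\mu}=\sqrt\tau$. Hence $\|D_i\|\prec d\sqrt\tau$. Moreover,
$$\sup_{|v|=1}\mathbb E_i|M(h_{\mathcal I},\psi)v|^2\le\|\mathbb E_i\psi^{\otimes2}\|\,\sup_{|v|=1}\sum_{j=1}^d\|\xi_j\xi_vh_{\mathcal I}\|^2\prec\mu dn=d\tau.$$
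The factor $e_i^2$ is at most $d^\epsilon$ outside an event of negligible probability, so $\|\mathbb E_iD_i^2\|\prec d\tau$. Apply Lemma 7 and use $n\ge d$. ∎

### 4.4 The Signal

Fix a unit vector $v$ orthogonal to the features. Let $A$ be multiplication by $|P^\top\xi|^2-r\xi_v^2$.

The regression distorts the signal, so its sign needs an argument. Stretching an irrelevant Gaussian direction cannot improve the fit, a principle also used by Ruan, Liu and Jordan (2025). By the homogeneity of the Brownian kernel, stretching all directions does improve it. The gain must therefore come from the features.

**Lemma 10 (Population Spike).** *For $q=Qb$, we have $\langle q,Aq\rangle\ge\|q\|^2\ge c\,d^{-k}$.*

**Proof.** The population ridge predictor and its residual are
$$f_\mu(x)=\mu^{-1}\langle q,\phi(x)-\mathbb E\phi(X)\rangle,\qquad\varrho(x)=f(P^\top x)-f_\mu(x).$$
They satisfy $\mathbb E\varrho=0$, $\mathbb E\varrho^2\le1$ and $q=\mathbb E[\varrho(X)\operatorname{cas}(\omega^\top X)]$. In particular, $q$ is a smooth function of $\omega$ with $|q|\le C\min(1,|\omega|)$.

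*Irrelevant directions.* Integrate by parts in $\xi_v$ and then in $X_v$, using $\partial_v\varrho=-\partial_vf_\mu$:
$$\begin{aligned}\int q^2(\xi_v^2-1)\,\mathrm d\nu&=2\int q\,\omega_v\,\partial_{\omega_v}q\,\mathrm d\nu=2\mu\,\mathbb E[\varrho\,X_v\,\partial_vf_\mu]\\&=-2\mu\,\mathbb E(\partial_vf_\mu)^2-2\int\omega_v^2q^2\,\mathrm d\nu\le0.\end{aligned}$$

*All directions.* Put $\Phi(s)=\mathbb E_\xi q^2$, so that $\Phi(s)=O(s)$ at zero. Then
$$\int q^2(|\xi|^2-d)\,\mathrm d\nu=\int_0^{L^2}2s\,\Phi'(s)\,s^{-3/2}\mathrm ds=\frac{2\Phi(L^2)}L+\|q\|^2.$$
The first computation holds for every irrelevant direction. Subtracting these contributions gives $\int q^2(|P^\top\xi|^2-r)\,\mathrm d\nu\ge\|q\|^2$, and hence $\langle q,Aq\rangle\ge\|q\|^2$.

*Size of $q$.* Let $\mathcal G_k\subset L^2(\nu)$ consist of the functions that are spherical harmonics of degree $k$ in $\xi$ for fixed $(s,|\xi|)$. The operator $\Sigma$ commutes with rotations, so it preserves $\mathcal G_k$. Each of its eigenvalues there has multiplicity at least $cd^k$. As $\operatorname{tr}\Sigma\le C$, these eigenvalues are at most $Cd^{-k}\le\mu$. Therefore $\|q\|$ is at least half the norm of the projection of $b$ onto $\mathcal G_k$.

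By (A1) and Taylor's formula,
$$b=\exp(-|P_\perp\omega|^2/2)\Big(\pm\frac{p_k(P^\top\omega)}{k!}+O(|P^\top\omega|^{k+1})\Big).$$
Choose a unit $u\in\mathbb R^r$ with $p_k(u)\ne0$. The function $\chi=\mathbf 1_{1\le s\le2}\operatorname{Re}(\xi_{Pu}+\mathrm i\xi_v)^k$ lies in $\mathcal G_k$ and has bounded norm. The average of $(\xi_{Pu}+\mathrm i\xi_v)^k$ over $\xi_v$ is the monic Hermite polynomial of degree $k$ in $\xi_{Pu}$. Dominated convergence gives
$$d^{k/2}\langle b,\chi\rangle\to\pm\,p_k(u)\int_1^2\exp(-s)(2s)^{k/2}s^{-3/2}\mathrm ds\ne0.\qquad∎$$

**Proof of Theorem 6.** The law of the data is invariant under orthogonal maps that fix the range of $P$. Hence
$$n^{-2}\,\mathbb EM(h)=\beta_0I+P\Lambda_0P^\top,\qquad\operatorname{tr}\Lambda_0=n^{-2}\,\mathbb E\langle h,Ah\rangle.$$
In a symmetric model, $\Lambda_0$ is a symmetric matrix commuting with an irreducible group, so it is scalar.

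Replace each squared coordinate in $A$ by its minimum with $L^2$. As in (11), this changes $\langle h,Ah\rangle$ and $\langle Qb,AQb\rangle$ negligibly, and now $\|A\|\le rL^2$.

Write $h=\sum_iy_ih_i$, where $h_i$ depends only on the covariates, and put $z_i=P^\top x_i$. Then
$$\mathbb E\langle h,Ah\rangle=n\,\mathbb E\big[y_1^2\langle h_1,Ah_1\rangle\big]+n(n-1)\,\mathbb E\big[f(z_1)f(z_2)\langle h_1,Ah_2\rangle\big].$$
Apply (12) with $\mathcal I=\{3,\dots,n\}$ to label vectors supported on $\{1,2\}$. It gives
$$h_i=\sum_{j=1}^2(I+G)^{-1}_{ij}\,\psi_{\mathcal I}(x_j),\qquad i=1,2.$$
By (8), derivatives of total order $j\ge0$ in $(z_1,z_2)$ are $\prec d^{-j/2}$ for $\psi_{\mathcal I}(x_1)$ and $\psi_{\mathcal I}(x_2)$. They are $\prec d^{-\delta-j/2}$ for $G$, and hence also for $(I+G)^{-1}-I$.

For the diagonal term, rotation invariance of the covariates gives $\mathbb E\langle h_1,Ah_1\rangle=0$. So (A2) and (13) yield
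$$\mathbb E\big[y_1^2\langle h_1,Ah_1\rangle\big]\prec d^{-k/2}.$$
Its contribution to $\operatorname{tr}\Lambda_0$ is $\prec d^{-k/2}/n\le d^{-k-\delta}$.

For the off-diagonal term, apply (13) in both $z_1$ and $z_2$. Replacing $(I+G)^{-1}$ by $I$ then changes the expectation by $\prec d^{-k-\delta}$. Since $\mathbb Ef(Z)=0$, what remains is $\mathbb E\langle Q_{\mathcal I}b,AQ_{\mathcal I}b\rangle$. By Lemma 8, this differs from $\langle Qb,AQb\rangle$ by $\prec d^{-k-\delta/2}$. Lemma 10 now gives $\operatorname{tr}\Lambda_0\ge cd^{-k}$.

Finally, combine (10) with Lemma 9 and
$$n^{-2}\sqrt{nd\tau}\le Ca^{-1/2}d^{(1+\delta)/2}n^{-3/2}\le Ca^{-1/2}d^{-k-\delta}.\qquad∎$$

### 4.5 Recovery of the Features

**Proof of Theorem 1.** Sum Theorem 6 over the grid in (4). Since $\lambda^{-3}\sum_aa^{-1/2}\le2$,
$$\bar N=\beta I+\sqrt d\,(P\Lambda P^\top+E),\qquad\operatorname{tr}\Lambda\ge cd^{-k},\qquad\|E\|\prec d^{-k-\delta}.\tag{14}$$
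Put $B=\bar N-\ell_{r+1}(\bar N)I$. As $\ell_{r+1}(P\Lambda P^\top)=0$, Weyl's inequality gives
$$\|B-\sqrt d\,P\Lambda P^\top\|\le2\sqrt d\,\|E\|.$$
The matrix $B_+$ is $B$ times a projection, so $\|P_\perp B_+\|\le\|P_\perp B\|\prec d^{1/2-k-\delta}$.

On the other hand, $\ell_1(\Lambda)\ge\operatorname{tr}\Lambda/r$. So $\sigma_1(B_+)\ge cd^{1/2-k}$ with probability tending to one. In a symmetric model, the same holds for $\sigma_r(B_+)$.

Since $n^{-3}\le d^{-k-1}$, Lemma 5 transfers these bounds to $\lambda^2\widehat W/\alpha$. This gives the first claim. In a symmetric model, $\widehat W$ has rank $r$, and any $w$ in its range satisfies $|P_\perp w|\le\|P_\perp\widehat W\|\,|w|/\sigma_r(\widehat W)$. ∎

## 5. Conclusion

The feature penalty and the exact ridge regression together let BKerNN find features from polynomially fewer samples than kernel methods or online stochastic gradient descent need, once $k\ge5$. With a matched kernel, the same noiseless update reaches the statistical query exponent for even $k$, including on hidden parities.

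The results have limits. The width, the number of iterations and $\lambda$ are large powers of $n$, so the theorems do not describe the default settings of the software. Proposition 4 compares the two penalties only at these parameters. Without symmetry, we show that the particles enter the feature space, but not that they span it. We do not prove that $(2k+1)/3$ is the exact exponent for the Brownian kernel.

## Appendix A. Extra Lemmas and Proofs

### A.1 Proof of Lemma 7

We use the noncommutative Burkholder–Rosenthal inequality of Junge and Xu (2003). Write $\|U\|_p=(\mathbb E\operatorname{tr}|U|^p)^{1/p}$. For $p\ge2$ and martingale differences $\delta_i$ adapted to $(\mathcal F_i)$, it states that
$$\Big\|\sum_i\delta_i\Big\|_p\le C_p\max\Big\{\Big\|\Big(\sum_i\mathbb E[\delta_i\delta_i^*|\mathcal F_{i-1}]\Big)^{1/2}\Big\|_p,\ \Big\|\Big(\sum_i\mathbb E[\delta_i^*\delta_i|\mathcal F_{i-1}]\Big)^{1/2}\Big\|_p,\ \Big(\sum_i\|\delta_i\|_p^p\Big)^{1/p}\Big\},$$
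with $C_p$ independent of the dimension.

The Doob martingale of $U$ has differences $\delta_i=\mathbb E[D_i|\mathcal F_i]-\mathbb E[D_i|\mathcal F_{i-1}]$. Jensen's inequality gives $\mathbb E[\delta_i\delta_i^*|\mathcal F_{i-1}]\preceq\mathbb E[D_iD_i^*|\mathcal F_{i-1}]$, and likewise for the adjoint. The Schatten $p$-norm of an operator $T$ is at most $\|T\|^{1-2/p}\|T\|_{\rm HS}^{2/p}$. So the right-hand side is at most $C_pd^{C/p}(\sqrt{n\mathsf v}+R)$, with $C$ independent of $p$. Take $p$ arbitrarily large. ∎

### A.2 Proof of Lemma 8

Put $T=n\Sigma+\tau$ and $\zeta_i=T^{-1/2}(\phi_i-\mathbb E\phi)$. Then $\|\zeta_i\|^2\prec1/\tau$ and $\mathbb E\zeta_i^{\otimes2}\preceq I/n$. Apply Lemma 7 to $\sum_{i\in\mathcal I}\zeta_i^{\otimes2}$ with $\mathsf v=1/(n\tau)$ and $R=1/\tau$. Using also $\|\bar\phi_{\mathcal I}-\mathbb E\phi\|\prec n^{-1/2}$, we get
$$\|T^{-1/2}(\Sigma_{\mathcal I}-n\Sigma)T^{-1/2}\|\prec\tau^{-1/2}.$$
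As $\tau\ge cd^\delta$, we have $T\preceq2(\Sigma_{\mathcal I}+\tau)$ outside an event of negligible probability. The resolvent identity then gives the first claim. On the same event, $Q_{\mathcal I}\Sigma Q_{\mathcal I}\preceq2\mu I$. The centring error adds $\prec1/n\le\mu$, which gives the second claim.

For the third claim, let $\|g\|\le1$ and $H(x)=\langle g,\phi(x)-\mathbb E\phi\rangle$. Let $H_{>J}$ be its part of Hermite degree above $J$. Two ridge functions whose directions have cosine $t$ have correlation at most $|t|^J$ in these degrees. By Cauchy–Schwarz in $\nu\otimes\nu$,
$$\|H_{>J}\|_{L^2}^2\le(\mathbb E\,t^{2J})^{1/2}\,\mathbb E\|\phi(X)\|^2\le C_Jd^{-J/2},$$
where $t$ is the cosine between two independent uniform directions.

By (8) and Gaussian hypercontractivity, $\|H_{>J}\|_{L^{2p}}\le C_{J,p}$. Interpolating between $L^2$ and $L^{2p}$, with $J$ large, gives $\|H_{>J}\|_{L^p}\le C_pd^{-k}$. Hypercontractivity for the degrees up to $J$ then yields
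$$\|H\|_{L^p}\le C_p\big(\|H\|_{L^2}+d^{-k}\big).$$
Apply this conditionally on the observations in $\mathcal I$, with $g=Q_{\mathcal I}q$. ∎

### A.3 Proof of Theorem 3

It suffices to prove (14). We now work in $L^2(\mathcal S^{d-1})$ with the uniform measure, and redefine
$$\phi(x)(\theta)=g_0(\theta^\top x),\qquad b=\mathbb E[Y\phi(X)],\qquad M(q,q')=d\,\mathbb E_\theta[qq'\theta\theta^\top].$$
Since $\alpha=d^{-1/2}$, we have $|e(a)-\Pi y|\le C\sqrt n/\lambda$. By (4), up to a scalar matrix and an error $\prec n^{-3}$,
$$N(a)=\frac{\mathbb E|\xi|^3}{d\,n^2}\,U(\bar y),\qquad U(c_0):=\sum_{i\ne l}(y_i-c_0)(y_l-c_0)M(\phi_i,\phi_l).$$

*Mean.* As $\mathbb E\phi(X)=0$, we have $\mathbb EU(c_0)=n(n-1)M(b,b)$ for every fixed $c_0$. By invariance, $M(b,b)=\beta_0I+P\Lambda_0P^\top$, with $\Lambda_0$ scalar in a symmetric model. The Hermite expansion gives
$$b(\theta)=\gamma_k\,p_k(P^\top\theta)/\sqrt{k!}+O(|P^\top\theta|^{k+1}).$$
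Since $p_k$ is homogeneous of degree $k$,
$$d^k\operatorname{tr}\Lambda_0\to\frac{\gamma_k^2}{k!}\,\mathbb E\big[p_k(Z)^2(|Z|^2-r)\big]=\frac{2k\gamma_k^2}{k!}\,\mathbb E\,p_k(Z)^2>0.$$

*An operator bound.* Define $B(q):L^2(\mathcal S^{d-1})\to\mathbb R^d$ by $B(q)q'=\sqrt d\,\mathbb E_\theta[\theta qq']$. Then
$$M(q,q')=B(q)B(q')^*,\qquad\|B(\phi(x))\|\le1,\qquad\|B(b)\|\le Cd^{-k/2}.$$
The operator $S=\mathbb E[B(\phi(X))^*B(\phi(X))]$ has kernel $d\sum_{j\ge k}\gamma_j^2t^{j+1}$, where $t=\theta^\top\theta'$. With $\kappa=d^{-\lfloor k/2\rfloor}$, we claim
$$\operatorname{tr}S^2\le Cd^{1-k},\qquad\|S\|\le C\kappa.$$
The first bound follows from $\mathbb E|t|^j\le C_jd^{-j/2}$. So does the second, by Schur's test, except for the term $t^{k+1}$ when $k$ is even. By the Funk–Hecke formula, the non-zero eigenvalues of that kernel are $\mathbb E[t^{k+1}\mathsf P_l(t)]$ for odd $l\le k+1$, where $\mathsf P_l$ is the Gegenbauer polynomial bounded by one. Markov's polynomial inequality gives $|\mathsf P_l(t)|\le l^2|t|$. These eigenvalues are therefore at most $Cd^{-k/2-1}$, as required.

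*Fluctuations.* Fix $c_0\in\{-1,0,1\}$, and put $h^{(i)}=\sum_{l\ne i}(y_l-c_0)\phi_l$. Removing observation $i$ changes $U(c_0)$ by $D_i=2(y_i-c_0)M(h^{(i)},\phi_i)$, and
$$\|\mathbb E_iD_i^2\|\le C\|B(h^{(i)})S^{1/2}\|^2.$$
The operator $B(h^{(i)})S^{1/2}$ is a sum of independent terms of norm at most $C\sqrt\kappa$. Their two second moments are dominated by $CS^2$ and by $C\,\mathbb E[B(\phi)SB(\phi)^*]$. The latter expectation is a scalar $d\times d$ matrix with trace $\operatorname{tr}S^2$. So both have norm at most $C\kappa^2$. Lemma 7 and $n\ge\kappa d^k$ give
$$\|B(h^{(i)})S^{1/2}\|\prec n\sqrt\kappa\,d^{-k/2}+\sqrt n\,\kappa+\sqrt\kappa\prec n\sqrt\kappa\,d^{-k/2}.$$
Conditionally on observation $i$, the same lemma gives $\|D_i\|\prec nd^{-k/2}+\sqrt{n\kappa}+1\prec nd^{-k/2}$. A last application, with $n\kappa\ge1$, yields
$$n^{-2}\|U(c_0)-\mathbb EU(c_0)\|\prec d^{-k}\sqrt{d^{\lceil k/2\rceil}/n}\le d^{-k-\delta}.$$
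Because $U$ is quadratic in $c_0$, this bound extends uniformly to $|c_0|\le1$, and hence to $c_0=\bar y$. This proves (14), and Section 4.5 applies. ∎

### A.4 Proof of Corollary 2

Write $P=u$. The range of $\widehat W$ is spanned by a unit vector $\hat u$ with $|\hat u-u|\le2d^{-\delta/2}$. By homogeneity, the kernel matrix is $\frac1m\sum_j|\widehat w_j|\,K^{(\hat u)}$. The predictor $c_0+g(\hat u^\top x)$ therefore minimises the empirical squared risk plus $(\log n)^{-1}\int(g')^2$, subject to $g(0)=0$.

Comparison with the zero predictor gives $\int(g')^2\le\log n$. The sample covariance has bounded norm with probability tending to one, and then $|c_0|\le C\sqrt{\log n}$.

Every $g$ in this ball is $\frac12$-Hölder with constant $\sqrt{\log n}$. So replacing $\hat u$ by $u$ changes the empirical and population risks by $o(1)$, uniformly on the ball. For the fixed direction $u$, the empirical risk is a quadratic form in $(1,c_0,g)$, given by an average of i.i.d. Hilbert–Schmidt operators. It is thus uniformly within $O_{\mathbb P}(\log n/\sqrt n)$ of the population risk.

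The risk of the predictor is therefore at most that of any fixed $c_0+g(u^\top x)$, plus $o_{\mathbb P}(1)$. These functions are dense among square-integrable functions of $u^\top X$. ∎

### A.5 Proof of Proposition 4

Use the scaling of Lemma 5. The basic penalty maps a particle $w$ to $(1-\eta/|w'|)_+w'$, where $|w'-w|\le C\sqrt d\,\eta\varepsilon$. A zero particle stays zero.

If the new particle is non-zero, then $|w|\ge\eta/2$. Its norm falls by at least $\eta/2$, and its direction moves by at most $C\sqrt d\,\eta\varepsilon/|w|$. Summing a harmonic series bounds the total change of direction by $C\sqrt d\,\varepsilon\log d=o(d^{-1/2})$. As $m$ is polynomial in $d$, all initial directions $\theta_j$ satisfy $|P^\top\theta_j|\le\frac12d^{-1/2}\log d$ with probability tending to one. ∎

## References

- G. Ben Arous, R. Gheissari and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.
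- A. Bietti, J. Bruna, C. Sanford and M. J. Song. Learning single-index models with shallow neural networks. *NeurIPS*, 2022.
- G. Biroli, C. Cammarota and F. Ricci-Tersenghi. How to iron out rough landscapes and get optimal performances: averaged gradient descent and its application to tensor PCA. *J. Phys. A*, 2020.
- S. Chen, B. Wu, M. Lu, Z. Yang and T. Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. *ICLR*, 2025.
- A. Damian, E. Nichani, R. Ge and J. D. Lee. Smoothing the landscape boosts the signal for SGD. *NeurIPS*, 2023.
- A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.
- A. Damian, J. D. Lee and J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. Preprint, 2025.
- B. Follain and F. Bach. Enhanced feature learning via regularisation: integrating neural networks and kernel methods. arXiv:2407.17280, 2024.
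- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
- M. Junge and Q. Xu. Noncommutative Burkholder/Rosenthal inequalities. *Ann. Probab.*, 2003.
- J. D. Lee, K. Oko, T. Suzuki and D. Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. *NeurIPS*, 2024.
- S. Mei, T. Misiakiewicz and A. Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. *Appl. Comput. Harmon. Anal.*, 2022.
- F. Ruan, K. Liu and M. I. Jordan. A compositional kernel model for feature learning. Preprint, 2025.
- S. Wei, A. Damian and J. D. Lee. Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. Preprint, 2026.
- L. Zhu, D. Davis, D. Drusvyatskiy and M. Fazel. Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models. arXiv:2605.15082, 2026.
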